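# THE PRICE OF HARD BOUNDS IN NONPARAMETRIC MODEL ERROR MODELING

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper compares guaranteed (hard) and probabilistic (soft) $H_\infty$ bounds on model error obtained from $n$ samples. The impulse response has $\ell_1$ tails of order $k^{-\beta}$, with $\beta$ known, and the input is bounded. The noise is i.i.d. on a closed interval, with a known smooth positive density such as the uniform. For every $\beta>0$, every experiment and every system strictly inside the class, hard bounds are with high probability at least of order $n^{-\beta/(\beta+1)}$. A suitable open loop input gives soft bounds that are smaller by a power of $n$. For $\beta\ge1$ both optimal open loop rates are determined up to logarithmic factors: the hard exponent is $\beta/(\beta+1)$ and the soft exponent is $\min\{4\beta/(4\beta+3),(2\beta+1)/(2\beta+3)\}$. With the same input, and a system drawn from any prior on the class, Bayesian credible sets attain the soft bound.

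**Keywords:** Transfer functions, Non-parametric identification, Set membership, Minimax rates, Credible sets

## 1. INTRODUCTION

Robust control design requires a nominal model together with a bound on its error. Set membership identification (SM) supplies a hard bound, valid for every system that the data have not ruled out (Milanese and Vicino, 1991). Statistical methods supply a soft bound, which may fail with small probability. Their relative merits have long been debated (Ninness and Goodwin, 1995; Reinelt *et al.*, 2002).

McVinish *et al.* (2006) placed both in one nonparametric Bayesian framework. They observed that the SM feasible set is the support of the posterior, and so is a 100% credible set. They also obtained the SM nominal model, when unique, as a limit of Bayes decisions. This raises the question of how much is lost by asking for 100% rather than 99%.

Parametric results suggest that little is lost. If the noise comes close to its bound sufficiently often, the feasible set shrinks to a point (Bai *et al.*, 1998; Akçay, 2004). For noise such as the uniform it does so at essentially the rate $1/n$ (Li *et al.*, 2024), and no estimator is faster (Zeng *et al.*, 2025). Dabbene *et al.* (2012) give algorithms for computing the trade-off between radius and risk in finite dimensions. Dependence on the dimension in regression with such noise is studied by Yi and Neykov (2024) and by Compton and Schramm (2026).

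Nonparametric transfer function estimation has mainly been analysed without using the edge of the noise distribution (Goldenshluger, 1998; Tsiamis *et al.*, 2024). In boundary regression, where the edge is used, Hölder functions are estimated at the rate $n^{-\beta/(\beta+1)}$ (Jirak *et al.*, 2014). Reiß and Selk (2017) estimate integrals of such functions at a faster rate by counting observations near the boundary. Their idea is one ingredient of Section 4.

The aim of this paper is to show that in nonparametric $H_\infty$ identification certainty costs a power of $n$, whatever experiment is used, and to determine that power for open loop experiments when $\beta\ge1$.

## 2. PRELIMINARIES

The system is initially at rest and satisfies

$$y(t)=(g*u)(t)+e(t),\qquad (g*u)(t)=\sum_{j\ge0}g_ju(t-j),\qquad t=1,\dots,n, \tag{1}$$

with $|u(t)|\le1$. Two assumptions are made throughout.

(i) For a known $\beta>0$, the impulse response belongs to
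$$\mathcal H=\Big\{g:\ \sum_{j\ge k}|g_j|\le(k+1)^{-\beta}\text{ for all }k\ge0\Big\}.$$

(ii) The $e(t)$ are i.i.d. on $[-1,1]$, with a known density $p$ that is positive and twice continuously differentiable on this closed interval.

Assumption (i) is the tail condition of McVinish *et al.* (2006), with the constant normalized. Assumption (ii) covers uniform and truncated Gaussian noise. The *slack* of observation $t$ is $s_t=1-|e(t)|$, and $\bar p=\max p$.

An *experiment* chooses $u(t)$ from the earlier outputs and from recorded random numbers that are independent of the system and noise. It is *open loop* if the outputs are not used.

Operators are identified with their impulse responses. The norm $\|g\|=\sup_\omega|\sum_jg_je^{-i\omega j}|$ is the $H_\infty$ norm, while $|g|_1$ and $|g|_2$ are sequence norms. The feasible set and its radius are

$$FSS=\{f\in\mathcal H:|y(t)-(f*u)(t)|<1\ \ \forall t\},\qquad R_0=\inf_F\sup_{f\in FSS}\|f-F\|.$$

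An error bound valid for all $g\in\mathcal H$ and all noise with $|e(t)|<1$ is at least $R_0$, whichever nominal model $F$ is used.

The rates involve the exponents

$$\gamma_h=\frac{\beta}{\beta+1},\qquad \gamma_s=\min\Big\{\frac{4\beta}{4\beta+3},\frac{2\beta+1}{2\beta+3}\Big\},\qquad \gamma_*=\min\Big\{\gamma_s,\frac{\beta(\beta+1)}{2\beta+1}\Big\}.$$

Direct comparison shows that $\gamma_*>\gamma_h$ for all $\beta>0$, and that $\gamma_*=\gamma_s$ for $\beta\ge(1+\sqrt{17})/8\approx0.64$.

Three elementary facts will be used.

**(F1)** If $f$ is supported on $[0,d)$ and $|f|_1\le d^{-\beta}$, then $f\in\mathcal H$.

**(F2)** The real orthonormal Fourier basis $v_1,\dots,v_d$ of $\mathbb R^d$ has entries bounded by $\sqrt{2/d}$. For $f$ supported on $[0,d)$, the number $v_l\cdot f$ is a multiple of the real or imaginary part of the frequency response at one frequency. It therefore extends to a linear functional $\ell_l$ on all operators, with $|\ell_l(F)|\le\sqrt{2/d}\,\|F\|$.

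**(F3)** If $f$ is supported on $[0,d)$ and every frequency is within $1/(2d)$ of a grid, then $\|f\|$ is at most twice the largest gain of $f$ on the grid. This follows from Bernstein's bound on the derivative of a trigonometric polynomial.

The concentration inequalities of Chernoff, Hoeffding, Bernstein and McDiarmid are used in their usual forms (Boucheron *et al.*, 2013). All statements are for sufficiently large $n$. This threshold and the positive constants $c,C$ depend only on $\beta$ and $p$, except where a further parameter is declared fixed.

## 3. HARD BOUNDS

**Theorem 1.**

(a) Let $\beta>0$ and fix $\theta\in(0,1)$. For every experiment and every $g\in\theta\mathcal H$,
$$P_g\big(R_0\ge cn^{-\gamma_h}\big)\ge1-\exp(-n^{1/(\beta+1)}/12).$$

(b) If $\beta\ge1$, there is a deterministic input such that, for every $g\in\mathcal H$,
$$P_g\big(R_0\le C(n^{-1}\log n)^{\gamma_h}\big)\ge1-1/n.$$

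**PROOF.** (a) Set $d=\lceil n^{1/(\beta+1)}\rceil$ and $\eta=d^{-\beta}\min\{1-\theta,1/(8\bar p)\}$. The set $S=\{t:s_t\le\eta\}$ has expected size at most $2\bar p\eta n\le d/4$. Thus $|S|\le d/2$ with probability at least $1-e^{-d/12}$.

Let $\Pi$ be the orthogonal projection onto the subspace of those $f\in\mathbb R^d$ whose output $f*u$ vanishes on $S$. Its trace is at least $d/2$, so $|\Pi v_l|_2^2\ge1/2$ for some $l$. The sequence $h=\eta d^{-1/2}\Pi v_l$ satisfies

$$|h|_1\le\eta,\qquad \|h\|\ge\sqrt{d/2}\;v_l\cdot h\ge\eta/3.$$

By (F1), $h\in(1-\theta)\mathcal H$, so $g\pm h\in\mathcal H$. The output of $h$ is zero on $S$, and elsewhere its magnitude is at most $\eta<s_t$. Hence $g\pm h\in FSS$ almost surely, and $R_0\ge\eta/3$.

(b) Let $q$ be the largest power of two not exceeding $(n/\log n)^{1/(\beta+1)}$, and let $T=\lfloor n/q\rfloor\ge q$. For each of the $q/2$ odd multiples $\omega$ of $2\pi/q$ in $(0,2\pi)$, apply $u(t)=\cos\omega t$ for $2T$ consecutive steps.

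Take $f\in FSS$ and let $z$ be the frequency response of $f-g$ at $\omega$. During the last $T$ steps at this frequency,

$$\operatorname{Re}(ze^{i\omega t})-4T^{-\beta}\le((f-g)*u)(t)<1+e(t).$$

Divide the circle into eight equal half-open arcs. Since $e^{i\omega t}$ cycles through all $q$th roots of unity, each arc is visited at least $T/16$ times during these steps. With probability at least $1-1/n$, every frequency and arc has a visit with $1+e(t)\le CT^{-1}\log n$.

Choosing the arc containing $-\arg z$ and using $\beta\ge1$ gives $|z|\le CT^{-1}\log n$. Now apply (F3) to the first $q/16$ coefficients of $f-g$, and (i) to the remainder. This yields

$$\|f-g\|\le C(qn^{-1}\log n+q^{-\beta})\le C(n^{-1}\log n)^{\gamma_h}.\qquad\square$$

## 4. SOFT BOUNDS

If an output can be predicted to within $\tau$, the edge of the noise provides an unbiased measurement of it with variance of order $\tau$. Such measurements improve the prediction, so the step can be repeated. To estimate long lags, the input is also switched off at intervals. This prevents errors at short lags from entering the prediction.

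### 4.1 The input

Put

$$N=\Big\lfloor\frac{n}{4\log_2n}\Big\rfloor,\qquad k=\big\lfloor\min\{N^{2/(2\beta+3)},N^{1/2}\}\big\rfloor,\qquad D_*=N^{\gamma_*/\beta}.$$

Then $k\le D_*\le N^{(\beta+1)/(2\beta+1)}$.

The input is $u(t)=a(t)\varepsilon(t)$, where the $\varepsilon(t)$ are independent fair signs and $a(t)\in\{0,1\}$ is deterministic. Time is divided into stages of length $2N$. Each stage has a width $D$, and uses the outputs at a subset $\mathcal T$ of its last $N$ times. It also has a set $V$ of visible lags, a set $J$ of estimated lags and a block $I\subset J$:

| Stage | Width | $V$ | $J$ | $I$ |
|---|---|---|---|---|
| white | $k$ | $[0,\infty)$ | $[0,N)$ | $[0,2k)$ |
| gated | $D$ | $[D,\infty)$ | $[2D,N)$ | $[2D,4D)$ |

The properties required of a stage are

$$a(t-j)=0\quad(t\in\mathcal T,\ j\notin V),\qquad N_j:=\sum_{t\in\mathcal T}a(t-j)\ge N/16\quad(j\in J). \tag{2}$$

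In a white stage $a\equiv1$ and $\mathcal T$ contains all of the last $N$ times, so (2) holds.

To construct a gated stage, cut it into segments of length $D$, the last possibly shorter. Switch each segment on or off by a fair coin. Let $\mathcal T$ consist of those of the last $N$ times whose own segment and preceding segment are both off. The first part of (2) follows.

For $j\in J$, the variable $N_j$ has mean $N/8$ and depends on at most $3N/D$ coins. Each coin changes it by at most $3D$. By McDiarmid's inequality, the second part of (2) fails with probability at most $Ne^{-cN/D}$, which is less than one for $D\le D_*$. Fix an outcome for which it holds.

The experiment consists of $\lceil\log_2\log_2N\rceil+1$ white stages, followed by gated stages of widths $k,2k,4k,\dots$ not exceeding $D_*$. There are at most $2\log_2n$ stages, so they fit into $n$ steps. Any remaining inputs are zero.

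### 4.2 The estimator

**Lemma 2.** There is a bounded function $\varphi$ such that, for $0\le z\le2$ and $e\sim p$,
$$E\varphi(z+e-1)=z,\qquad E\varphi(z+e-1)^2\le Cz.$$

**PROOF.** On $(0,2]$ let $\varphi$ be the bounded continuous solution of the Volterra equation of the second kind

$$p(1)\varphi(z)-\int_0^zp'(1-z+w)\varphi(w)\,dw=1,$$

and put $\varphi=0$ elsewhere. The left side is the derivative of $\int_0^z\varphi(w)p(1-z+w)\,dw=E\varphi(z+e-1)$, which proves the first claim. The second follows from $P(z+e>1)\le\bar pz$. $\square$

For uniform noise $\varphi=2$ on $(0,2]$, and the method reduces to counting observations, as in Reiß and Selk (2017).

Let $\alpha\in(0,1)$ and $L=\log(n/\alpha)$. A stage receives a pilot estimate $f$, supported on $[0,N)$ and computed from earlier stages. It also receives a deterministic number $\rho\ge1/N$. With $\tau=\min\{1,6\sqrt L\rho\}$, it computes

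$$Z_t=\varphi\big(y(t)-(f*u)(t)+\tau-1\big)-\tau,\qquad \tilde g_j=f_j+\frac1{N_j}\sum_{t\in\mathcal T}u(t-j)Z_t\quad(j\in J).$$

Write $\Delta=(g-f)1_V$ for the visible error of the pilot.

**Lemma 3.** Let $K=CL^{3/2}$ with $C$ sufficiently large. Outside an event of probability $\alpha/n$, the inequalities $|\Delta|_1\le1$ and $|\Delta|_2\le\rho$ imply

$$\max_{j\in J}|\tilde g_j-g_j|\le K\sqrt{\rho/N}, \tag{3}$$

$$\|(\tilde g-g)1_I\|\le K\sqrt{D/N}\,\big(\sqrt\rho+|\Delta|_1\big). \tag{4}$$

**PROOF.** The proof uses $O(N^2)$ concentration bounds, each with failure probability at most $2e^{-4L}$. Their total failure probability is less than $\alpha/n$.

Split $\Delta=\Delta'+\Delta''$ into lags below $N$ and lags at least $N$. At times in $\mathcal T$, the part $\Delta'$ acts only on inputs of the current stage, so it is treated conditionally on earlier stages. The part $\Delta''=g1_{[N,\infty)}$ is deterministic and is treated unconditionally.

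Put $r_t=(\Delta*u)(t)$. By (2), $y(t)-(f*u)(t)=r_t+e(t)$ on $\mathcal T$. Hoeffding's inequality, applied to both parts, gives $|r_t|\le6\sqrt L\rho$. Also $|r_t|\le|\Delta|_1\le1$, so $|r_t|\le\tau$.

Condition on the input and the earlier stages. By Lemma 2, the variables $Z_t-r_t$ are then independent, centred and bounded, with variance at most $C\tau$.

For a deterministic vector $v$ supported on $J$, put $w_j=v_j/N_j$. Then

$$v\cdot(\tilde g-g)=\sum_{t\in\mathcal T}(w*u)(t)(Z_t-r_t)+\Big[\sum_{t\in\mathcal T}(w*u)(t)(\Delta*u)(t)-v\cdot\Delta\Big]. \tag{5}$$

Hoeffding's inequality gives $|(w*u)(t)|\le C\sqrt L\,|v|_2/N$. Bernstein's inequality therefore bounds the magnitude of the first sum by

$$C\frac{\sqrt L\,|v|_2}{N}\big(\sqrt{LN\tau}+L\big)\le CL^{3/2}|v|_2\sqrt{\rho/N}. \tag{6}$$

For a sequence $x$, let $T_x$ be the matrix with entries $x_{t-t'}a(t')$, where $t\in\mathcal T$ and $1\le t'\le n$. Its Frobenius norm is at most $\sqrt N|x|_2$, and its operator norm is at most $|x|_1$. By the definition of $N_j$, the bracket in (5) equals $\varepsilon^\top A\varepsilon-\operatorname{tr}A$ with $A=T_w^\top T_\Delta$.

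For a fixed matrix $A$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $|\varepsilon^\top A\varepsilon-\operatorname{tr}A|\le CL\|A\|_F$ with probability at least $1-2e^{-4L}$. Applying this separately to $\Delta'$ and $\Delta''$ bounds the bracket by

$$CLN^{-1/2}\min\{|v|_2|\Delta|_1,\ |v|_1|\Delta|_2\}. \tag{7}$$

Taking $v$ to be each coordinate vector proves (3), since $|\Delta|_2\le\min\{1,\rho\}\le\sqrt\rho$. For (4), take $v_j=1_I(j)\cos\omega j$ and $v_j=1_I(j)\sin\omega j$ at $16N$ equally spaced frequencies. These vectors have $|v|_2\le\sqrt{2D}$, so (6), (7) and (F3) give the result. $\square$

Number the stages $i=0,1,\dots$, and start with $f=0$. Stage $i$, of width $D$, uses $\rho=x_i\lambda_D$, where

$$\lambda_D=(D^{-2\beta}/N)^{1/3}+N^{-\beta},\qquad x_i=K_1^2N^{2^{-i}},\qquad K_1=2^{\beta+2}K.$$

Since $D^{-\beta}\ge N^{-\gamma_*}\ge1/N$, the requirement $\rho\ge1/N$ is met. The next pilot is obtained by soft thresholding (Donoho, 1995) at $\sigma=K\sqrt{\rho/N}$:

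$$f_j^{+}=\operatorname{sign}(\tilde g_j)(|\tilde g_j|-\sigma)_+\quad(j\in J),\qquad f_j^+=0\quad(j\notin J).$$

The final estimate $\hat g$ is the sum of the unthresholded blocks $\tilde g1_I$ from the last white stage and all gated stages.

### 4.3 Rate of convergence

**Theorem 4.** Let $\beta>0$ and use the input of Section 4.1. For every $\alpha\in(0,1)$,

$$\sup_{g\in\mathcal H}P_g\big(\|\hat g-g\|>C\log^7(n/\alpha)\,n^{-\gamma_*}\big)\le\alpha.$$

**PROOF.** With probability at least $1-\alpha$, the implication in Lemma 3 holds at every stage. Work on this event. The definitions give

$$D^{-\beta}\sqrt{\lambda_D/N}\le\lambda_D^2,\qquad \lambda_D\le2^\beta\lambda_{2D},\qquad k\sqrt{\lambda_k/N}\le\sqrt2\,k^{-\beta}. \tag{8}$$

The last inequality holds because $k^{2\beta+2}\lambda_k/N=(k^{2\beta+3}/N^2)^{2/3}+(k^2/N)^{\beta+1}\le2$.

It will be shown by induction that, on entering stage $i$,

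$$|\Delta|_1\le\min\{1,x_iD^{-\beta}\},\qquad|\Delta|_2\le x_i\lambda_D. \tag{9}$$

This is true for $i=0$, since $x_0\ge N$ and $|g|_1\le1$. Suppose it is true for $i$. By (3),

$$|f^+_j-g_j|\le\min\{|g_j|,2\sigma\}\qquad(j\in J).$$

Every lag below $N$ that is visible in the next stage belongs to $J$. Hence the next visible error $\Delta^+$ has $|\Delta^+|_1\le1$. Moreover, $|\Delta^+|_1\le2k\sigma+k^{-\beta}$ after a white stage, and $|\Delta^+|_1\le D^{-\beta}$ after a gated stage. In both cases (8) gives

$$|\Delta^+|_1\le4K\sqrt{x_i}\,D^{-\beta},\qquad |\Delta^+|_2^2\le2\sigma|\Delta^+|_1+N^{-2\beta}\le9K^2x_i\lambda_D^2.$$

The next width is $D$ or $2D$, and $x_{i+1}=K_1\sqrt{x_i}$. This proves (9).

From the last white stage onwards, $x_i\le2K_1^2$. By (4) and (9), each block of $\hat g$ has error at most

$$CK^3\Big(D^{1/2-\beta/3}N^{-2/3}+D^{1/2}N^{-(\beta+1)/2}+D^{1/2-\beta}N^{-1/2}\Big). \tag{10}$$

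Each of the three terms in parentheses is at most $CN^{-\gamma_*}$ for $k\le D\le D_*$. To check this, note that for $\beta\ge1/2$ one has $k^{-\beta}\asymp k^{3/2}/N$ and $k/N\le N^{-(2\beta+1)/(2\beta+3)}$.

- If $\beta\ge3/2$, the first term is largest at $D=k$, where it is $O(k/N)$. If $\beta<3/2$, the inequality $D\le N^{4/(4\beta+3)}$ bounds it by $N^{-4\beta/(4\beta+3)}$.
- Since $D\le N^{(\beta+1)/(2\beta+1)}$, the second term is at most $N^{-\beta(\beta+1)/(2\beta+1)}$.
- If $\beta\ge1/2$, the third term is largest at $D=k$, where it is $O(k^2N^{-3/2})=O(k/N)$. Otherwise it is at most $D_*^{-\beta}\sqrt{D_*/N}\le N^{-\gamma_*}$.

There are $O(\log n)$ blocks. They are disjoint and cover $[0,D_*]$, so the omitted tail contributes at most $N^{-\gamma_*}$. The total error is at most $CL^{9/2}(\log n)N^{-\gamma_*}\le CL^7n^{-\gamma_*}$. $\square$

### 4.4 Optimality

The noise density jumps at $\pm1$, so the usual Fisher information bounds do not apply. The next lemma follows the integration by parts behind the van Trees inequality (Gill and Levit, 1995). To remove the boundary terms, it uses a vector field built from the Hessian of the logarithmic barrier of interior point methods (Nesterov and Nemirovskii, 1994). Put

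$$\mu_t=(1-e(t))^{-2}+(1+e(t))^{-2},\qquad\text{so that}\quad 2\le\mu_t\le2s_t^{-2}.$$

**Lemma 5.** Let $x\sim N(0,\Gamma^{-1})$ be a finite dimensional vector independent of the noise. Suppose $y(t)=X_t\cdot x+e(t)$, where $X_t$ is determined by the earlier outputs and recorded independent random numbers. For a fixed vector $w$, put

$$M=\Gamma+\sum_t\mu_tX_tX_t^\top,\qquad Q=w^\top M^{-1}w.$$

Then every statistic $\hat z$ and every $r>0$ satisfy

$$E\big[Q\,1\{|w\cdot x-\hat z|\le r\}\big]\le Cr\,(w^\top\Gamma^{-1}w)^{1/2},$$

where $C$ depends only on $p$.

**PROOF.** Condition on the data. Let $\zeta_i(x)$ denote the $2n$ affine functions $1\pm(y(t)-X_t\cdot x)$, with gradients $\nu_i$. On the polyhedron where all $\zeta_i>0$, the posterior has density proportional to $e^{-U}$, and

$$U=\tfrac12x^\top\Gamma x-\sum_t\log p(y(t)-X_t\cdot x),\qquad M=\Gamma+\sum_i\frac{\nu_i\nu_i^\top}{\zeta_i^2}.$$

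By (ii), $\nabla^2U$ is bounded and $\nabla^2U\preceq\kappa M$, where $\kappa$ depends only on $p$.

For a vector field $Z$, write $\delta Z=\operatorname{div}Z-\nabla U\cdot Z$. Suppose that $Z$ is locally Lipschitz and that $|M^{1/2}Z|_2$ and $|\delta Z|$ are bounded by polynomials in $|x|_2$. Then $E\,\delta Z=0$. Indeed, $|\nu_i\cdot Z|\le\zeta_i|M^{1/2}Z|_2$ and $e^{-U}$ has Gaussian decay. The flux of $e^{-U}Z$ out of $\{\min_i\zeta_i>\eta\}$ therefore vanishes as $\eta\to0$.

Take $W=M^{-1}w$ and $z_i=\nu_i\cdot W/\zeta_i$. Then $\sum z_i^2\le|M^{1/2}W|_2^2=Q\le w^\top\Gamma^{-1}w$. Differentiation shows that the Jacobian $\nabla W$ satisfies

$$M^{1/2}(\nabla W)M^{-1/2}=2B^\top\operatorname{diag}(z_i)B,$$

where $B$ has rows $\nu_i^\top M^{-1/2}/\zeta_i$ and operator norm at most one. Consequently $\operatorname{div}W$ is bounded, and

$$\operatorname{tr}\big((\nabla W)^2\big)\le4Q,\qquad|M^{1/2}(\nabla W)W|_2\le2Q.$$

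The product rule gives

$$\delta\big(W\delta W-(\nabla W)W\big)=(\delta W)^2-W^\top(\nabla^2U)W-\operatorname{tr}\big((\nabla W)^2\big).$$

The preceding bounds show that the left side has mean zero. Hence $E(\delta W)^2\le(\kappa+4)w^\top\Gamma^{-1}w$.

Finally, let $\chi$ be $w\cdot x-\hat z$ clipped to $[-r,r]$. From $E\,\delta(\chi W)=0$ it follows that

$$E\big[Q\,1\{|w\cdot x-\hat z|\le r\}\big]=-E[\chi\,\delta W]\le r\big(E(\delta W)^2\big)^{1/2}.$$

Averaging over the data proves the lemma. $\square$

**Lemma 6.** Let $\epsilon\in(0,1)$ and $\Lambda=2\bar p/\epsilon$. There is an event $\mathcal A$, depending only on the noise and of probability at least $1-\epsilon$, with the following property. On $\mathcal A$, for all $h\ge1$, all $b>0$ and all $n\times h$ matrices $Y$ with $Y_{tj}^2\le\mu_t$,

$$\operatorname{tr}(b^{-2}\mathrm{Id}+Y^\top Y)^{-1}\ge\frac{h}{2b^{-2}+32\Lambda^2n^2/h}.$$

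**PROOF.** The order statistics of $n$ independent uniform variables on $[0,1]$ satisfy $U_{(i)}\ge\epsilon i/n$ for all $i$ with probability $1-\epsilon$ (Daniels, 1945). Since $P(s_t\le s)\le2\bar ps$, the event $\mathcal A=\{s_{(i)}\ge i/(\Lambda n)\text{ for all }i\}$ has at least this probability.

Remove the $\min\{n,\lfloor h/2\rfloor\}$ rows of smallest slack. On $\mathcal A$, the remaining rows have total squared norm at most

$$2h\Lambda^2n^2\sum_{i>h/2}i^{-2}\le8\Lambda^2n^2.$$

Choose $q\ge h/2$ orthonormal vectors $z_l$ orthogonal to the removed rows. With $A=b^{-2}\mathrm{Id}+Y^\top Y$, two applications of the Cauchy–Schwarz inequality give

$$\operatorname{tr}A^{-1}\ge\sum_{l=1}^q\frac1{z_l^\top Az_l}\ge\frac{q^2}{qb^{-2}+8\Lambda^2n^2}.$$

The last expression increases with $q$, and at $q=h/2$ it equals the stated bound. $\square$

**Theorem 7.** Let $\beta>0$ and fix $\alpha\in(0,1)$. Every estimator satisfies $\sup_{g\in\mathcal H}P_g(\|\hat g-g\|>r)>\alpha$ in each of the following cases:

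(a) the experiment is arbitrary and $r=cn^{-(2\beta+1)/(2\beta+3)}$;

(b) the experiment is open loop and $r=cn^{-4\beta/(4\beta+3)}(\log n)^{-1/2}$.

**PROOF.** Put $\epsilon=(1-\alpha)/6$. It suffices to find a prior under which, with probability at least $1-5\epsilon$, both $g\in\mathcal H$ and $\|\hat g-g\|>r$. The letters $k$ and $D$ are defined afresh.

(a) Let $k=\lfloor n^{2/(2\beta+3)}\rfloor$ and $b=\sqrt k/n$. Take $g_0,\dots,g_{k-1}$ to be independent $N(0,b^2)$ variables and the other coefficients to be zero. With probability tending to one, $|g|_1\le kb\le k^{-\beta}$, so $g\in\mathcal H$.

By Lemma 6, $\operatorname{tr}M^{-1}\ge ckb^2$ on $\mathcal A$. Apply Lemma 5 with $w=v_l$ and $\hat z=\ell_l(\hat g)$, and sum over $l$. By (F2),

$$ckb^2\,P\big(\mathcal A\cap\{\|\hat g-g\|\le r\}\big)\le Ck\cdot r\sqrt{2/k}\cdot b.$$

If $r$ is a sufficiently small multiple of $b\sqrt k=k/n$, then $P(\|\hat g-g\|\le r)\le2\epsilon$. This proves (a).

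(b) The prior hides a resonance among randomly placed echoes. Let

$$D=\lfloor n^{4/(4\beta+3)}\rfloor,\qquad k=\lfloor\sqrt D\rfloor,\qquad b=\sqrt k/n,\qquad b_0=b/\sqrt{\log n}.$$

Draw $v$ uniformly from the Fourier basis of $\mathbb R^D$, and draw lags $j_1,\dots,j_k$ uniformly from $[0,D)$. Draw $x_0\sim N(0,b_0^2)$ and $x_1,\dots,x_k\sim N(0,b^2)$. All draws are independent. Set

$$g=x_0v+\sum_{i=1}^kx_i1_{\{j_i\}}.$$

Then $|g|_1\le\sqrt D|x_0|+\sum_{i\ge1}|x_i|$. With probability tending to one this is at most $kb\le D^{-\beta}$, so $g\in\mathcal H$. Reveal $v$ and the lags to the estimator.

Let $Y$ be the $n\times D$ matrix with entries $\sqrt{\mu_t}\,u(t-j)$ and columns $Y_j$. Because the experiment is open loop, $Y$ is independent of $v$ and the lags. In Lemma 5 take $w\cdot x=x_0$. The Schur complement formula gives

$$Q=\frac1{b_0^{-2}+\psi(Yv)},\qquad \psi(z)=\min_{\xi\in\mathbb R^k}\Big\{\Big|z-\sum_{i=1}^k\xi_iY_{j_i}\Big|_2^2+b^{-2}|\xi|_2^2\Big\}. \tag{11}$$

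Condition on the input and on a noise sequence in $\mathcal A$. The map $v\mapsto\psi(Yv)$ is a quadratic form, so its average is the same over every orthonormal basis. Therefore $E\psi(Yv)=E\psi(Y_{j_0})$, where $j_0$ is a further independent uniform lag.

For $0\le i\le k$, let $\psi_i$ be the minimum in (11) when $Y_{j_i}$ is regressed on the other $k$ sampled columns. These variables are exchangeable, and $\psi_0=\psi(Y_{j_0})$.

Let $\psi_{(h)}$ be the $h$th largest of them, and form $\tilde Y$ from the columns giving the $h$ largest values. Removing regressors can only increase the minimum in (11). Hence each diagonal entry of $(b^{-2}\mathrm{Id}+\tilde Y^\top\tilde Y)^{-1}$ is at most $1/(b^{-2}+\psi_{(h)})$. Comparison with Lemma 6 yields

$$\psi_{(h)}\le2b^{-2}+32\Lambda^2n^2/h.$$

Averaging over $h$ and using exchangeability,

$$E\psi(Yv)\le2b^{-2}+32\Lambda^2n^2\,\frac{1+\log(k+1)}{k+1}\le Cb_0^{-2}.$$

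By Markov's inequality, $Q\ge cb_0^2$ with unconditional probability at least $1-2\epsilon$. Lemma 5 then provides $c_1>0$ such that $P(|x_0-\hat z|\le c_1b_0)\le3\epsilon$ for every statistic $\hat z$.

Take $\hat z=\ell(\hat g)$, where $\ell$ is the functional associated with $v$ in (F2). The variable $\ell(g)-x_0$ is centred, with variance at most $2kb^2/D=o(b_0^2)$. Thus, with probability at least $1-4\epsilon$,

$$\|\hat g-g\|\ge\sqrt{D/2}\,|\ell(\hat g-g)|>\tfrac12c_1b_0\sqrt{D/2}\asymp n^{-4\beta/(4\beta+3)}(\log n)^{-1/2}.$$

This proves (b). $\square$

**Remark 8.** Theorems 4 and 7 show that $\gamma_s$ is the optimal open loop soft exponent for $\beta\ge(1+\sqrt{17})/8$. For $\beta\ge3/2$ it is also optimal among experiments with feedback. A data-dependent radius does not help. If, uniformly over $\mathcal H$, a confidence ball has coverage $1-\alpha_1$ and has radius at most $r$ with probability $1-\alpha_2$, then its centre is subject to Theorem 7 with $\alpha=\alpha_1+\alpha_2<1$.

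## 5. CONNECTION TO BAYESIAN DECISIONS

Let $\pi$ be a prior on $\mathcal H$. For $\alpha\in(0,1)$, let $R_\alpha$ be the infimum of the radii of $H_\infty$ balls with posterior probability at least $1-\alpha$. If $\pi$ has full support in $\mathcal H\subset\ell_1$, the support of the posterior is the closure of $FSS$. In that case $R_0$ is the 100% credible radius.

McVinish *et al.* (2006) recover the SM nominal model by letting $m\to\infty$ in the posterior expected loss

$$\rho_m(F)=\int\|f-F\|^m\,\pi(df\mid y,u).$$

The next result shows how far both limits are from ordinary Bayesian answers.

**Theorem 9.** Let $\beta>0$, draw $g$ from any prior $\pi$ on $\mathcal H$, and use the input of Section 4.1. Probabilities refer to the joint law of $g$ and the data.

(a) For every $\alpha\in(0,1)$, with probability at least $1-1/n$,
$$R_\alpha\le C\log^7(n/\alpha)\,n^{-\gamma_*}.$$

(b) For every $m\ge1$, with probability at least $1-2/n$,
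$$\sup_F\big|\rho_m(F)^{1/m}-\|g-F\|\big|\le C(m\log n)^7n^{-\gamma_*}.$$

(c) Suppose $\pi$ is fixed and concentrated on $\bigcup_{0<\theta<1}\theta\mathcal H$. For any $A>0$ and $\kappa<\gamma_*-\gamma_h$, taking $\alpha=n^{-A}$ gives $P(R_0\ge n^\kappa R_\alpha)\to1$.

**PROOF.** The expected posterior mass outside the ball of radius $r$ about $\hat g$ equals $P(\|\hat g-g\|>r)$. Theorem 4 at level $\alpha/n$ and Markov's inequality therefore give (a).

For (b), use level $n^{-m-1}$, for which $r\le C(m\log n)^7n^{-\gamma_*}$. With probability at least $1-2/n$, the ball contains $g$ and has posterior mass at least $1-n^{-m}$. Since $\mathcal H$ has diameter at most two, $\rho_m(g)^{1/m}\le2r+2/n$. Minkowski's inequality gives the claim.

For (c), choose $\theta$ with $\pi(\theta\mathcal H)$ arbitrarily close to one, and combine (a) with Theorem 1(a). $\square$

The sieve prior of McVinish *et al.* (2006), conditioned on $\mathcal H$, has full support and satisfies the hypothesis of (c).

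By (b), the error of a Bayes nominal model from any family exceeds the least error in that family by at most twice the stated bound. The SM criterion, in contrast, is at least $R_0$ even when the family contains $g$. For such a family, under the hypothesis of (c), the minimized $\rho_m^{1/m}$ cannot be comparable to the SM value until $m$ grows like a power of $n$.

## 6. EXAMPLE

Some values of the optimal open loop exponents are given below.

| $\beta$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|
| Hard bound | $1/2$ | $3/5$ | $2/3$ |
| Soft bound | $4/7$ | $2/3$ | $5/7$ |

After scaling, the case $\beta=1$ contains the strictly stable systems, those with $\sum j|g_j|<\infty$. For these, Tsiamis *et al.* (2024) obtain the rate $n^{-1/3}$ under general sub-Gaussian noise. Under (ii), and ignoring logarithms, accuracy $\epsilon$ over the class $\beta=1$ requires $\epsilon^{-2}$ samples with certainty and $\epsilon^{-7/4}$ samples with 99% confidence.

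For comparison, replace $\mathcal H$ by all finite impulse responses of length $d$, with $n\ge Cd^2$. The proof of Theorem 1(b), with $16d\le q<32d$, gives a hard bound of order $d\log n/n$. The proof of Theorem 7(a), with $k=d$, gives a soft lower bound of order $d/n$. The polynomial gap is therefore absent from these parametric models.

## 7. CONCLUSION

Under (i) and (ii), hard $H_\infty$ error bounds are polynomially larger than the best soft bounds for every $\beta>0$, and feedback cannot close the gap. For $\beta\ge1$ both open loop exponents have been determined.

Three exponents are not settled here: the hard exponent for $\beta<1$, the soft exponent for $\beta<(1+\sqrt{17})/8$, and the soft exponent with feedback for $\beta<3/2$. The logarithmic factors have not been optimized, so no claim is made about moderate sample sizes. Theorem 4 holds uniformly over systems, whereas Theorem 9 averages over the prior. Frequentist coverage of the posterior itself, and adaptation to unknown $\beta$ or $p$, require further study.
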